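# Performative Stability from Prediction Errors: A Sharp Exponential Limit for Maximum Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performative prediction concerns models whose deployment changes the data. Zhong, Liu and Liu proposed measuring this change through prediction errors, and showed that retraining a kernel support vector machine (SVM) with cost parameter $C$ converges when the sensitivity is below $1/C$. Their formal condition, however, bounds a change in loss gradients. We determine what follows from error rates alone. Suppose that the kernel is bounded by one, that $C>1$, and that the margin error rate of every fixed model is $\varepsilon$-Lipschitz in the deployed model. We prove that, in any dimension, population retraining becomes stable up to a precision of order
$$\delta_*=\exp\Big(-\frac{\pi}{2\varepsilon\sqrt{C(C-1)}}\Big).$$
For small $\varepsilon$, this is sharp up to a factor depending only on $C$. With the linear kernel on $\mathbb R^4$, retraining can cycle at this scale, and every deterministic algorithm needs $\Omega(\varepsilon\delta_*/\delta)$ deployments in the worst case to reach a precision $\delta\ll\varepsilon\delta_*$. The least smoothing of the hinge that guarantees exact convergence also has width of order $\delta_*$. These results rest on the exact worst-case modulus of continuity of the SVM in the margin-error discrepancy $\Delta$, which is $(2/\pi+o(1))\sqrt{C(C-1)}\,\Delta\log(1/\Delta)$.

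**Keywords:** Performative Prediction, Performative Stability, Support Vector Machine, Half-Space Discrepancy, Lower Bounds

## 1. Introduction

A deployed model often alters the population that it predicts. When a lender adopts a credit classifier, for example, applicants adjust their finances, and the lender retrains on the adjusted data. Perdomo et al. [1] describe this by a distribution map $\mathcal D(\theta)$. They call a model *performatively stable* if it is optimal for the distribution that it induces. The basic procedure for finding such a model is repeated risk minimization (RRM).

Guarantees for RRM depend on how the shift is measured. For smooth, strongly convex losses, RRM contracts under small Wasserstein sensitivity, and this can fail without smoothness [1]. A version for the $\chi^2$ divergence appears in [3]. Slightly beyond the contraction threshold, coarse stability remains tractable [5], whereas finer stability is PPAD-hard and needs exponentially many queries [4]. Stable *mixtures* of models can be found for convex losses without any sensitivity assumption [6]. Our concern is a single model.

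Zhong, Liu and Liu [2] study kernel SVMs, whose hinge loss is not smooth. They propose to regard two distributions as close when prediction errors on them are close, and they prove contraction when $\varepsilon C<1$. The quantity in their Definition 2.1, however, is a directional derivative of the hinge risk. It is evaluated at retrained models, so it also depends on $C$. This leaves a natural question: **can the theorem be based on actual error rates?**

The perturbation bounds for SVMs that we know of do not settle this. The solution is Lipschitz in total variation [7], but total variation can be large when all error rates are close. For discrepancies between risks, the argument of Mansour, Mohri and Rostamizadeh [8] gives a square-root bound. This only confines RRM to a set of diameter $O(\varepsilon)$.

We show that the true diameter is exponentially small in $1/\varepsilon$, and that it need not be zero. For kernels bounded by one and fixed $C>1$, our contributions are the following.

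- We find the worst-case modulus of continuity of the SVM with respect to margin error rates, including its leading constant (Theorem 2.1 and Corollary 3.1).
- We show that RRM is confined to a set of diameter $O(\delta_*)$. For small $\varepsilon$, smoothing the hinge over a width $O(\delta_*)$ restores linear convergence, with a dimension-free finite-sample bound (Theorems 2.2 and 2.3).
- For small $\varepsilon$, we construct linear-kernel examples in $\mathbb R^4$ that match both the diameter and the width up to constant factors. They also rule out a logarithmic dependence on the precision for every deterministic algorithm (Theorem 3.1).

Thus, to leading order as $\delta\to0$, error rates guarantee precision $\delta$ for RRM exactly when $\varepsilon\sqrt{C(C-1)}\,\log(1/\delta)<\pi/2$.

Section 2 develops the guarantees, Section 3 gives the matching examples, and Section 4 concludes.

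## 2. Performative Stability under Error Sensitivity

We first state the problem and define the sensitivity. We then prove a perturbation bound for the SVM and apply it to retraining.

### 2.1. Problem Statement

Let $\phi$ be a feature map into a separable Hilbert space $\mathcal H$, with $\|\phi(x)\|\le1$. An example $(x,y)$ with $y=\pm1$ enters the SVM only through $z=y\phi(x)$. We therefore identify a data distribution with the law of $z$. Every law on the unit ball of $\mathbb R^d$ arises from the linear kernel: draw an independent uniform label $y$ and put $x=yz$.

Let $\ell_0(m)=\max(0,1-m)$. Fix a smooth, odd, nondecreasing function $g$ with $g=1$ on $[1,\infty)$. For $h>0$, the smoothed hinge is
$$\ell_h(m)=\frac12\int_m^\infty\Big(1-g\Big(\frac{s-1}{h}\Big)\Big)ds .$$
It is convex and $1$-Lipschitz, and it equals $\ell_0$ when $|m-1|\ge h$. Moreover,
$$0\le\ell_h-\ell_0\le h/2,\qquad \int|\ell_h'-\ell_0'|\le h. \tag{1}$$

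For $h\in[0,1]$, define
$$S_h(P)=\arg\min_{\theta\in\mathcal H}\ \tfrac12\|\theta\|^2+C\,\mathbb E_P\,\ell_h(\langle\theta,z\rangle),\qquad G_h(\theta)=S_h(\mathcal D(\theta)).$$
We omit the subscript when $h=0$, which is the objective of [2]. RRM is the iteration $\theta_{t+1}=G(\theta_t)$. A model is *stable* if $G(\theta)=\theta$, and *$\delta$-stable* if $\|G(\theta)-\theta\|\le\delta$.

We will use the bound
$$\|S_h(P)\|\le\sqrt C. \tag{2}$$
To see it, let $\theta=S_h(P)$ and $m=\langle\theta,z\rangle$. The left derivative of the objective along $s\mapsto s\theta$ is nonpositive at $s=1$, so $\|\theta\|^2\le C\,\mathbb E[-m\,\ell_h'(m-)]$. The integrand is at most one, because $|\ell_h'|\le1/2$ on $(1,2]$ and $\ell_h'=0$ beyond $2$.

Unless stated otherwise, $C>1$. We write
$$a=\sqrt{1-1/C},\qquad \kappa=\frac{2aC}{\pi}=\frac2\pi\sqrt{C(C-1)},\qquad \delta_*=e^{-1/(\kappa\varepsilon)} .$$

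### 2.2. Definition of $\varepsilon$-Error Sensitivity

**Definition 2.1.** The margin error of a model $w$ is $\operatorname{err}_P(w)=P(y\langle w,\phi(x)\rangle<1)$. Let
$$\Delta(P,Q)=\sup_{w\in\mathcal H}|\operatorname{err}_P(w)-\operatorname{err}_Q(w)|.$$
The map $\mathcal D$ is *$\varepsilon$-error-sensitive* if $\Delta(\mathcal D(\theta),\mathcal D(\theta'))\le\varepsilon\|\theta-\theta'\|$ for all $\theta,\theta'$.

The condition in [2] sums a linear function over the margin violators of a retrained model. Definition 2.1 only counts violators, but does so for every model. It involves neither $C$ nor $G$.

The margin error equals the average misclassification rate of the two classifiers that threshold $\langle w,\phi(x)\rangle$ at $\pm1$, plus $\frac12P(|\langle w,\phi(x)\rangle|<1)$. So when only labels shift, it suffices to control ordinary misclassification rates.

By scaling $w$, taking monotone limits and passing to complements, we get $|P(E)-Q(E)|\le\Delta(P,Q)$ for every open or closed half-space $E$. Thus $\Delta$ is the half-space instance of the $d_{\mathcal A}$ distance of [9].

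### 2.3. Continuity of the SVM in Prediction Errors

A directional derivative of the hinge risk involves only two linear functions of $z$, so the analysis takes place in the plane. Call a finite signed measure $\nu$ on $\mathbb R^2$ *balanced* if $\nu(\mathbb R^2)=0$ and $|\nu(E)|\le1$ for all open or closed half-planes $E$. For bounded Borel $f$, put
$$\|f\|_*=\sup_{\nu\text{ balanced}}\Big|\int f\,d\nu\Big| .$$
This seminorm is invariant under invertible affine changes of variables. It is a dual form of Barron's variation with respect to half-spaces [10]. The next lemma is standard in that theory (see also [11]), and we include a proof for completeness.

**Lemma 2.1.**

1. If $\gamma$ is absolutely continuous with $\gamma'\in L^1$, then $\|\gamma(\langle u,\cdot\rangle)\|_*\le\int|\gamma'|$. Likewise, $|\int\gamma(\langle u,z\rangle)\,d(P-Q)|\le\Delta(P,Q)\int_{-\|u\|}^{\|u\|}|\gamma'|$.
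2. If $f$ is smooth and supported in a disc of radius $\rho$, then $\|f\|_*\le A_0\max_{0\le j\le6}\rho^j\|\nabla^jf\|_\infty$, where $A_0$ is an absolute constant.

**Proof.** For part 1, write $\gamma(s)$ as a constant plus $\int\gamma'(b)\mathbf 1\{s>b\}\,db$, and apply Fubini's theorem.

For part 2, rescale so that $\rho=1$. Then $f=K*(1-\partial_1^2-\partial_2^2)^3f$, where $\widehat K(\xi)=(1+|\xi|^2)^{-3}$. In polar coordinates,
$$K(z)=\frac1{4\pi^2}\int_{S^1}\gamma(\langle u,z\rangle)\,du,\qquad \gamma(s)=\int_0^\infty\frac{q\cos(qs)}{(1+q^2)^3}\,dq .$$
The derivative $\gamma'$ is bounded, and two integrations by parts give $\gamma'(s)=O(s^{-2})$. Part 1 gives $\|K\|_*<\infty$. Finally, $\|f\|_*\le\|K\|_*\|(1-\partial_1^2-\partial_2^2)^3f\|_{L^1}$. ∎

Part 1 settles the case $C\le1$. There the hinge is affine on the ball in (2), so $S(P)=C\,\mathbb E_Pz$ and $\|S(P)-S(Q)\|\le2C\Delta(P,Q)$.

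For $C>1$, the margin hyperplane can cut through the data. The loss gradient then jumps across it by an amount that varies along the hyperplane. The next lemma gives the cost of resolving such a jump with half-planes.

**Lemma 2.2.** Let $\Omega=\{(X,Y):|Y|\le1+|X|\}$. There is an absolute constant $A_1$ such that, for every $\lambda\ge1$ and every balanced $\nu$ supported in $\Omega$,
$$\Big|\int Y\big(g(\lambda X)-g(X)\big)\,d\nu\Big|\le\frac4\pi\log\lambda+A_1 .$$

**Proof.** Put $\zeta=Y+iX$. For $\zeta\notin[-1,1]$, let $\omega(\zeta)=\zeta-\sqrt{\zeta^2-1}$, with the branch for which $|\omega|<1$. Then
$$\zeta-\cos\varphi=\frac{(1-\omega e^{i\varphi})(1-\omega e^{-i\varphi})}{2\omega}.$$
Expanding the logarithm and integrating against $\cos\varphi$ gives the classical formula
$$\operatorname{Re}\omega(\zeta)=-\frac1\pi\int_{-1}^1\log|\zeta-s|\,\frac{s\,ds}{\sqrt{1-s^2}}. \tag{3}$$
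Define
$$V(X,Y)=\operatorname{sgn}(X)\operatorname{Re}\omega(\zeta),\qquad N(X,Y)=Yg(X)-Y\operatorname{sgn}X+V(X,Y),$$
both equal to zero when $X=0$. Then
$$Y\big(g(\lambda X)-g(X)\big)=\big[V(X,Y)-V(\lambda X,Y)\big]+N(\lambda X,Y)-N(X,Y). \tag{4}$$

*Step 1: the main term.* By (3), the bracket in (4) equals
$$\frac1\pi\int_{-1}^1W(X,Y-s)\frac{s\,ds}{\sqrt{1-s^2}},\qquad W(X,Y)=\operatorname{sgn}(X)\log\frac{|Y+i\lambda X|}{|Y+iX|}.$$
The function $\psi(q)=\frac12\log\frac{1+\lambda^2q^2}{1+q^2}$ increases from $0$ to $\log\lambda$ on $[0,\infty]$, and $W=\operatorname{sgn}(X)\,\psi(|X|/|Y|)$. Hence
$$W(X,Y)=\int_0^\infty\frac{\operatorname{sgn}(X-qY)+\operatorname{sgn}(X+qY)}2\,\psi'(q)\,dq .$$
Each sign function has seminorm at most $2$, so $\|W\|_*\le2\log\lambda$. Since $\int_{-1}^1|s|(1-s^2)^{-1/2}ds=2$, the bracket has seminorm at most $(4/\pi)\log\lambda$.

*Step 2: the remainder.* We find a bounded function $\widetilde N$ that equals $N$ on $\Omega$ and has finite seminorm. Off the two rays $\{X=0,\ |Y|>1\}$, we have
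$$N=Yg(X)+\operatorname{Im}\sqrt{1-\zeta^2} \tag{5}$$
with the principal square root. This follows from $\sqrt{\zeta^2-1}=i\operatorname{sgn}(X)\sqrt{1-\zeta^2}$ for $X\ne0$. In particular, $N$ is smooth across the segment $\{X=0,\ |Y|<1\}$.

Take a smooth $\chi_0$ equal to $1$ on $(-\infty,0.8]$ and to $0$ on $[0.9,\infty)$. Set
$$\widetilde N=N\cdot\chi_0\Big(\frac{Y-1}{|\zeta-1|}\Big)\,\chi_0\Big(\frac{-Y-1}{|\zeta+1|}\Big),$$
with $\widetilde N=0$ at $\zeta=\pm1$. On $\Omega$, both arguments of $\chi_0$ are at most $1/\sqrt2$, so $\widetilde N=N$ there. The cutoffs remove the two rays, so $\widetilde N$ is smooth except at $\pm1$.

Near $\pm1$, formula (5) and $g(0)=0$ give
$$|\nabla^j\widetilde N|=O(|\zeta\mp1|^{1/2-j}),\qquad 0\le j\le6 .$$
On the support of $\widetilde N$ we have $|Y|\le1+3|X|$. For large $|\zeta|$ this forces $|X|>1$, and therefore $N=V$. Since $\omega$ is holomorphic for $|\zeta|>1$ and is $O(1/|\zeta|)$, we get
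$$|\nabla^j\widetilde N|=O(|\zeta|^{-1-j}),\qquad 0\le j\le6 .$$

Now split $\widetilde N$ by a smooth dyadic partition of unity. The pieces are one smooth compactly supported function, pieces on the annuli $|\zeta\mp1|\asymp2^{-n}$, and pieces on the annuli $|\zeta|\asymp2^n$. By Lemma 2.1(2), their seminorms are $O(1)$, $O(2^{-n/2})$ and $O(2^{-n})$, respectively. Summing, with dominated convergence, gives $\|\widetilde N\|_*<\infty$.

The map $(X,Y)\mapsto(\lambda X,Y)$ sends $\Omega$ into itself. By affine invariance, the last two terms of (4) therefore contribute at most $A_1=2\|\widetilde N\|_*$. ∎

**Theorem 2.1.** For every $C>1$ there is $R=R(C)>2\sqrt C$, independent of the kernel and the dimension, with the following property. For all $P,Q$ and $h\in[0,1]$, if $r=\|S_h(P)-S_h(Q)\|>0$, then
$$r\le\kappa\,\Delta(P,Q)\,\log\frac{R}{\max(r,h)} .$$
For $C\ge2$, one can take $R$ to be an absolute constant times $\sqrt C$.

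**Proof.** Write $\Delta=\Delta(P,Q)$ and $\Phi_s(w)=\int\ell_s(\langle w,z\rangle)\,d(P-Q)$. We first bound the derivative of $\Phi_s$, for $0<s\le2\sqrt C$, at a point $\|w\|\le\sqrt C$ in a unit direction $v$:
$$\partial_v\Phi_s(w)=-\frac12\int\langle v,z\rangle\,d(P-Q)+\frac12\int\langle v,z\rangle\, g\Big(\frac{\langle w,z\rangle-1}{s}\Big)d(P-Q).$$
By Lemma 2.1(1), the first term is at most $\Delta$ in absolute value.

Write $w=\|w\|u$ with $\|u\|=1$, and $v=\alpha u+v_\perp$ with $v_\perp\perp u$. The part of the second integrand coming from $\alpha u$ is a function of $\langle u,z\rangle$ with variation at most $4$ on $[-1,1]$. It contributes at most $2\Delta$.

For the remaining part, put $m=\langle w,z\rangle$ and
$$X=\frac{m-1}{\sqrt C-1},\qquad Y=\frac{\langle v_\perp,z\rangle}{a},\qquad\lambda=\frac{\sqrt C-1}{s}.$$
This part equals $\frac a2\int Yg(\lambda X)\,d(P-Q)$. We have
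$$a^2Y^2\le1-\langle u,z\rangle^2\le1-m^2/C\le a^2+2|m-1|/C .$$
Hence $|Y|\le1+|m-1|/(C-1)\le1+|X|$. Also $|X|\le(\sqrt C+1)/(\sqrt C-1)$. So the image of $P-Q$ under $(X,Y)$ is $\Delta$ times a balanced measure on a fixed bounded part of $\Omega$.

If $\lambda\le1$, multiply $Yg(\lambda X)$ by a fixed cutoff and apply Lemma 2.1(2). If $\lambda>1$, combine Lemma 2.2 with the case $\lambda=1$. In both cases,
$$|\partial_v\Phi_s(w)|\le\Delta\Big(\frac{2a}\pi\log\frac{2\sqrt C}s+A_C\Big), \tag{6}$$
where $A_C\ge0$ depends only on $C$ and is bounded for $C\ge2$.

Now let $\theta_P=S_h(P)$ and $\theta_Q=S_h(Q)$. Adding the strong convexity inequalities of the two objectives, as in [8], gives
$$r^2\le C\big(\Phi_h(\theta_Q)-\Phi_h(\theta_P)\big). \tag{7}$$
Take $s=\max(r,h)$, which is at most $2\sqrt C$ by (2). If $s=h$, then $\Phi_s=\Phi_h$. Otherwise, (1) and Lemma 2.1(1) give $|\Phi_s-\Phi_h|\le2r\Delta$ everywhere. Integrating (6) from $\theta_P$ to $\theta_Q$ therefore yields
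$$r^2\le Cr\Delta\Big(\frac{2a}\pi\log\frac{2\sqrt C}s+A_C+4\Big).$$
The claim follows with $R=2\sqrt C\exp\big(\pi(A_C+4)/(2a)\big)$. ∎

### 2.4. Performative Stability of Retraining

Let $d_t$ be the diameter of $G^t(\mathcal H)$. This set contains all iterates from round $t$ onward, for every initialization, and it contains every stable model. So $\theta_t$ is $d_t$-stable and lies within $d_t$ of every stable model.

**Theorem 2.2.** Let $C>1$, and let $\mathcal D$ be $\varepsilon$-error-sensitive.

1. For all $t\ge1$,
$$d_t\le R\delta_*\exp\Big(\frac{(1+\kappa\varepsilon)^{1-t}}{\kappa\varepsilon}\Big).$$
In particular, if $\kappa\varepsilon\le1$, then $d_t\le eR\delta_*$ once $t\ge1+\frac2{\kappa\varepsilon}\log\frac1{\kappa\varepsilon}$.
2. If $R\delta_*<h\le1$, then $G_h$ is a contraction with factor $q=\kappa\varepsilon\log(R/h)<1$. Its unique fixed point $\theta^h_{PS}$ minimizes the unsmoothed SVM objective on $\mathcal D(\theta^h_{PS})$ to within $Ch/2$.

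**Proof.** Put $r_*=R\delta_*$, $d=\|\theta-\theta'\|$ and $r=\|G(\theta)-G(\theta')\|$. If $r>0$, Theorem 2.1 and the inequality $1-x\le e^{-x}$ give
$$r\le\kappa\varepsilon d\log\frac Rr=d\Big(1-\kappa\varepsilon\log\frac r{r_*}\Big)\le d\Big(\frac r{r_*}\Big)^{-\kappa\varepsilon}.$$
Therefore
$$r\le r_*\,(d/r_*)^{1/(1+\kappa\varepsilon)}. \tag{8}$$
Taking suprema gives $d_{t+1}/r_*\le(d_t/r_*)^{1/(1+\kappa\varepsilon)}$. By (2), $d_1/r_*\le R/r_*=e^{1/(\kappa\varepsilon)}$. Induction proves the first bound. The second follows from $\log(1+x)\ge x/2$ on $[0,1]$.

For part 2, Theorem 2.1 gives the contraction factor directly. Banach's theorem gives the fixed point, and (1) gives the last assertion. ∎

For very rich kernels, such as the Gaussian kernel, sharp thresholds detect almost any change of distribution, and Definition 2.1 is then restrictive. It is enough to control errors averaged over a small window of thresholds. For $\sigma>0$, put
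$$\Delta_\sigma(P,Q)=\sup_{\|u\|=1,\ b\in\mathbb R}\Big|\frac1{2\sigma}\int_{b-\sigma}^{b+\sigma}(P-Q)(\langle u,z\rangle<s)\,ds\Big| .$$

**Corollary 2.1.** If $C>1$ and $\Delta_\sigma(\mathcal D(\theta),\mathcal D(\theta'))\le\varepsilon\|\theta-\theta'\|$ for all $\theta,\theta'$, then
$$\lim_{t\to\infty}d_t\le R\delta_*+4\Big(1+\frac1{\kappa\varepsilon}\Big)C^{3/4}\sqrt\sigma .$$

**Proof.** Let $P=\mathcal D(\theta)$ and $Q=\mathcal D(\theta')$, and let $E$ be the span of $S(P)$ and $S(Q)$. Replacing $z$ by its projection $\Pi_Ez$ changes neither minimizer.

Regard $E$ as a subspace of $\mathbb R^3$. Let $\xi$ be the projection onto $E$ of an independent uniform point on the sphere of radius $\sigma$. By Archimedes' theorem, $\langle u,\xi\rangle$ is uniform on $[-\sigma,\sigma]$ for every unit $u\in E$. The laws $\widetilde P,\widetilde Q$ of $\tilde z=(\Pi_Ez+\xi)/(1+\sigma)$ thus satisfy $\Delta(\widetilde P,\widetilde Q)\le\Delta_\sigma(P,Q)$.

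Since $\|\tilde z-\Pi_Ez\|\le2\sigma$, inequalities (2) and (7) show that each minimizer moves by at most $2C^{3/4}\sqrt\sigma$. The proof of (8) applies to $\widetilde P,\widetilde Q$. With the weighted AM–GM inequality, it gives
$$d_{t+1}\le\frac{d_t+\kappa\varepsilon R\delta_*}{1+\kappa\varepsilon}+4C^{3/4}\sqrt\sigma .$$
The sequence $d_t$ is nonincreasing, so we may pass to the limit. ∎

### 2.5. Algorithm and Finite-Sample Analysis

Theorem 2.2 suggests a simple algorithm. Choose $h\in(R\delta_*,1]$ and start at $\theta_0=0$. In round $t$, deploy $\theta_t$, draw $n$ fresh independent samples with empirical law $\widehat P_t$, and set $\theta_{t+1}=S_h(\widehat P_t)$.

**Theorem 2.3.** Under the assumptions of Theorem 2.2(2),
$$\mathbb E\|\theta_t-\theta^h_{PS}\|\le q^t\sqrt C+\frac{C}{(1-q)\sqrt n}.$$
If $R\sqrt{\delta_*}\le1$, the choice $h=R\sqrt{\delta_*}$ gives $q=1/2$.

**Proof.** We use the standard sampling argument for SVMs [7]. Condition on $\theta_t$. By strong convexity, $\|\theta_{t+1}-G_h(\theta_t)\|$ is at most the norm of the empirical gradient at $G_h(\theta_t)$. The population gradient vanishes there. Hence the empirical gradient is $C$ times the centered average of $n$ independent vectors of norm at most one, and its expected norm is at most $C/\sqrt n$. Combine this with the contraction and sum the geometric series. ∎

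## 3. Lower Bounds

This section shows that the scale $\delta_*$ cannot be improved. We use the linear kernel on the unit ball of $\mathbb R^4$. Implicit constants may depend on $C$.

### 3.1. Construction of the Data Distributions

We move a small amount of mass across the margin hyperplane, in opposite directions on opposite sides of its center. We do so at all distances from the hyperplane at once. Every scale of distance adds to the gradient, but each half-space detects only a bounded total contribution.

**Lemma 3.1.** For every $C>1$ there is $c_0>0$ such that the following holds for all sufficiently small $r>0$. There are a number $B$ and distributions $P_v$ on the unit ball of $\mathbb R^4$, indexed by $v\in\mathbb R^3$ with $\|v\|\le r$, such that
$$S_h(P_v)=(B,v)\quad\text{for all }h\in[0,r],\qquad \Delta(P_v,P_{v'})\le\frac{\|v-v'\|}{\kappa\log(c_0/r)}.$$

**Proof.** Write $z=(z_1,Y)\in\mathbb R\times\mathbb R^3$. Put
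$$B=\sqrt C-r^{1/4},\qquad b=\sqrt{1-B^{-2}},\qquad T=a^2/100 .$$
For small $r$, we have $B>1$, $2r<T$, and $b=a-O(r^{1/4})\ge a/2$.

*Step 1: the perturbation.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. For $0<\rho<b$ and $\tau\in[2r,T]$, define
$$k(\rho)=\frac{2b}{\pi^2\rho\sqrt{b^2-\rho^2}},\qquad k_\tau(\rho)=k(\rho)\,\chi\Big(\frac\rho{\sqrt\tau}\Big)\chi\Big(\frac{b-\rho}{\sqrt\tau}\Big).$$
Extend $k_\tau$ by zero, and let $f_\tau(Y)=k_\tau(\|Y\|)/(2\pi\|Y\|)$. This is a smooth compactly supported function on $\mathbb R^3$. With $\boldsymbol\delta$ denoting a point mass, set
$$\nu_v=\int_{2r}^T(\boldsymbol\delta_{1/B-\tau}-\boldsymbol\delta_{1/B+\tau})\otimes\big(-\partial_vf_\tau(Y)\,dY\big)\frac{d\tau}\tau,$$
$$\mu=\int_{2r}^T(\boldsymbol\delta_{1/B-\tau}+\boldsymbol\delta_{1/B+\tau})\otimes\big(\|\nabla f_\tau(Y)\|\,dY\big)\frac{d\tau}\tau .$$
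The measure $\nu_v$ is linear in $v$, has total mass zero, and satisfies $|\nu_v|\le\|v\|\mu$. Both measures are supported in the unit ball, since
$$(1/B+\tau)^2+(b-\sqrt\tau)^2\le1+4\tau-2b\sqrt\tau\le1 .$$

On the support of $k_\tau$, both $\rho$ and $b-\rho$ are at least $\sqrt\tau$. Hence $\rho^2\|\nabla f_\tau\|=O\big(\tau^{-1/2}(b^2-\rho^2)^{-1/2}\big)$ at $\|Y\|=\rho$. It follows that $\|\nabla f_\tau\|_{L^1}=O(\tau^{-1/2})$ and $\mu(\mathbb R^4)=O(r^{-1/2})$.

*Step 2: error rates change little.* We claim that
$$|\nu_v(E)|\le\|v\|\quad\text{for every half-space }E. \tag{9}$$
The measure $\nu_v$ is absolutely continuous, so boundaries do not matter. If $E$ depends only on $z_1$, then $\nu_v(E)=0$. Otherwise write
$$E=\{\alpha(z_1-1/B)+\langle u,Y\rangle<s\},\qquad\|u\|=1 .$$

The marginal density of $f_\tau$ at $\langle u,Y\rangle=p$ is $\int_{|p|}^\infty k_\tau(\rho)\,d\rho$. So the marginal density of $-\partial_vf_\tau$ is $\langle v,u\rangle\operatorname{sgn}(p)k_\tau(|p|)$. Subtracting the two slices gives
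$$|\nu_v(E)|=|\langle v,u\rangle|\,\Big|\int_{2r}^T\int_{|p-s|<|\alpha|\tau}\operatorname{sgn}(p)\,k_\tau(|p|)\,dp\,\frac{d\tau}\tau\Big| .$$
By symmetry we may assume $s\ge0$. The contributions of $p=\rho$ and $p=-\rho$ sum to zero unless $|\rho-s|<|\alpha|\tau\le\rho+s$. Using $0\le k_\tau\le k$ and substituting $\rho=b\cos\varphi$, we obtain
$$|\nu_v(E)|\le\|v\|\int_0^bk(\rho)\log\frac{\rho+s}{|\rho-s|}\,d\rho=\frac{2\|v\|}{\pi^2}I(s/b),$$
where
$$I(\sigma)=\int_0^{\pi/2}\log\Big|\frac{\sigma+\cos\varphi}{\sigma-\cos\varphi}\Big|\frac{d\varphi}{\cos\varphi}.$$

It remains to show that $I\le\pi^2/2$. For $\sigma>1$, expanding in powers of $1/\sigma$ gives
$$\int_0^{\pi/2}\log\frac{\sigma+\cos\varphi}{\sigma-\cos\varphi}\,\frac{d\varphi}{\cos\varphi}=\pi\sum_{j\ge0}\binom{2j}{j}\frac{\sigma^{-2j-1}}{4^j(2j+1)}=\pi\arcsin\frac1\sigma .$$
With principal branches, the two outer expressions are holomorphic on $\{\operatorname{Re}\sigma>0\}\setminus(0,1]$, so they agree there. Taking real parts gives $I(\sigma)\le\pi^2/2$ on that domain. The integrand of $I$ is nonnegative there, so Fatou's lemma extends the bound to $(0,1]$. Also $I(0)=0$. This proves (9).

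*Step 3: the gradient changes by a logarithmic factor more.* Let $Z_-=\{z_1<1/B\}$. Integration by parts in $Y$ gives
$$\int_{Z_-}z\,d\nu_v=(0,Mv),\qquad M=\int_{2r}^T\Big(\int f_\tau\,dY\Big)\frac{d\tau}\tau. \tag{10}$$
We have $\int f_\tau\,dY=2\int\rho k_\tau\,d\rho$ and $2\int_0^b\rho k\,d\rho=2b/\pi$. The cutoffs act only within $2\sqrt\tau$ of the endpoints, so they remove $O(\tau^{1/4})$ from this integral. Since $b=a-O(r^{1/4})$, there is $c_0=c_0(C)>0$ such that, for small $r$,
$$CM\ge\frac{2bC}\pi\log\frac T{2r}-O(1)\ge\kappa\log\frac{c_0}r\ge1. \tag{11}$$

*Step 4: the distributions.* Put $p_0=r\mu(\mathbb R^4)/(CM)=O(\sqrt r)$. Define $\beta$ by
$$\frac rM\int_{Z_-}z_1\,d\mu+C(1-p_0)\beta=B. \tag{12}$$
Then $\beta=B/C+O(\sqrt r)$, so
$$B\beta=1-2r^{1/4}/\sqrt C+O(\sqrt r)\in(0,1-r)$$
for small $r$. In particular, $(\beta,0)$ lies in $Z_-$ and in the unit ball. Define
$$P_v=\frac{r\mu+\nu_v}{CM}+(1-p_0)\,\boldsymbol\delta_{(\beta,0)}.$$
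This is a probability measure whenever $\|v\|\le r$. The bound on $\Delta(P_v,P_{v'})$ follows from (9), (11) and linearity.

Finally, consider the model $(B,v)$. Its margin at $(1/B\mp\tau,Y)$ is $1\mp B\tau+\langle v,Y\rangle$, where $B\tau>2r$ and $|\langle v,Y\rangle|\le r$. Its margin at the atom is $B\beta$. So, on the support of $P_v$, the margin is below $1-r$ in $Z_-$ and above $1+r$ outside $Z_-$.

For every $h\in[0,r]$, the objective is therefore differentiable at $(B,v)$, with gradient
$$(B,v)-C\int_{Z_-}z\,dP_v .$$
This vanishes by (10), (12) and the symmetry of $\mu$ in $Y$. Hence $S_h(P_v)=(B,v)$. ∎

**Corollary 3.1.** Fix $C>1$. As $\eta\to0$,
$$\sup_{\Delta(P,Q)\le\eta}\|S(P)-S(Q)\|=(\kappa+o(1))\,\eta\log(1/\eta).$$
This holds both for the linear kernel on the unit ball of $\mathbb R^4$ and for the supremum over all kernels bounded by one.

**Proof.** By Theorem 2.1, any distance $r\ge\eta$ in the supremum satisfies $r\le\kappa\eta\log(R/\eta)$. Conversely, let $r$ solve $r=\kappa\eta\log(c_0/r)$, so that $r\sim\kappa\eta\log(1/\eta)$. Apply Lemma 3.1 to $P_0$ and $P_v$ with $\|v\|=r$. ∎

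### 3.2. Limits of Performative Stability

For general algorithms we use the three-dimensional case of the theorem of Hirsch, Papadimitriou and Vavasis [12]. The choice of norm affects only its constants.

> There are absolute constants $\Lambda\ge1$ and $c_1>0$ with the following property. Let $0<\delta'\le c_1$. Any deterministic algorithm that uses function evaluations to find $p$ with $\|f(p)-p\|\le\delta'$, for every $\Lambda$-Lipschitz self-map $f$ of $[0,1]^3$, makes at least $c_1/\delta'$ evaluations in the worst case.

The damping of $f$ in the proof below is taken from [4]. Lemma 3.1 is what makes it available at arbitrarily small sensitivity.

**Theorem 3.1.** For every $C>1$ there are $c,c',\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$, with the linear kernel on the unit ball of $\mathbb R^4$.

1. There is an $\varepsilon$-error-sensitive map such that, for every $h\in[0,c\delta_*]$, the map $G_h$ has a unique fixed point. Nevertheless, from almost every initialization, its iterates eventually alternate between two models at distance $2c\delta_*$.
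2. There is an $\varepsilon$-error-sensitive map whose stable models form a set of diameter $2c\delta_*$.
3. Let $0<\delta\le c'\varepsilon\delta_*$. Any deterministic algorithm that finds a $\delta$-stable model for every $\varepsilon$-error-sensitive map needs at least $c'\varepsilon\delta_*/\delta$ deployments in the worst case. This holds even if each deployment reveals the entire induced distribution.

**Proof.** Let $c=c_0/e$ and $r=c\delta_*$. Choose $\varepsilon_0\le1/\kappa$ small enough for Lemma 3.1 to apply. Then
$$\kappa\log(c_0/r)=(1+\kappa\varepsilon)/\varepsilon .$$
Write models as $\theta=(\theta^{(1)},v)\in\mathbb R\times\mathbb R^3$. Let $F$ be any $(1+\kappa\varepsilon)$-Lipschitz map from $\mathbb R^3$ into the ball of radius $r$. By Lemma 3.1, the map $\mathcal D(\theta)=P_{F(v)}$ is $\varepsilon$-error-sensitive, and
$$G_h(\theta)=(B,F(v))\qquad\text{for }0\le h\le r .$$

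Let $\Pi$ be the projection onto that ball. For part 1, take $F(v)=-\Pi((1+\kappa\varepsilon)v)$. Its only fixed point is $0$. From any $v\ne0$, the iterates reach the sphere of radius $r$ in finitely many steps and then alternate between antipodal points. For part 2, take $F=\Pi$.

For part 3, let $f$ be a $\Lambda$-Lipschitz self-map of $[0,1]^3$, and put $\eta=\kappa\varepsilon/\Lambda\le1$. Let $p(v)$ be the projection of $2v/r$ onto the cube, and define
$$F(v)=\frac r2\Big((1-\eta)\,p(v)+\eta f(p(v))\Big).$$
This map is $(1+\kappa\varepsilon)$-Lipschitz and has norm at most $r$. Each deployment can be simulated with one evaluation of $f$.

Suppose that $\theta$ is $\delta$-stable. Then $\|v-F(v)\|\le\delta$. Since $2F(v)/r$ lies in the cube and projection is nonexpansive,
$$\eta\,\|f(p(v))-p(v)\|=\|p(v)-2F(v)/r\|\le2\delta/r .$$
Apply the quoted theorem with $\delta'=2\delta/(\eta r)$. This gives the claim with $c'=c_1c\kappa/(2\Lambda)$. ∎

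**Remark.** These examples are consistent with the contraction theorem of [2]. Every retrained model in them has the same margin violators, namely the data in $Z_-$. The left-hand side of Definition 2.1 of [2] therefore equals $\|G(\theta)-G(\theta')\|/C$. In part 1, the sensitivity in the sense of [2] is thus $(1+\kappa\varepsilon)/C$, just above their threshold, however small the error sensitivity $\varepsilon$ is.

## 4. Conclusion

For SVMs with a kernel bounded by one and fixed $C>1$, weak sensitivity of margin error rates guarantees performative stability up to the scale $\exp\big(-\pi/(2\varepsilon\sqrt{C(C-1)})\big)$. Up to factors depending on $C$, this scale is the worst-case amplitude of retraining cycles, the worst-case diameter of the stable set, and the smoothing width needed to guarantee exact convergence.

We have not evaluated the prefactors $R$ and $c$ numerically, and the deployment lower bound is stated only for deterministic algorithms. Our examples use the linear kernel. We leave open the corresponding sharp scale for a fixed nonlinear kernel, such as the Gaussian kernel under the averaged errors of Corollary 2.1.
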